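# Beyond the Square Root: Order-Optimal Information Measures for Bounding the Excess Minimum Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y\to X\to Z$ be a Markov chain in which $Y$ is a target with $k$ possible values, $X$ is an observation and $Z$ is a degraded observation. Györfi, Linder and Walk (2023) bounded the excess minimum risk by the square root of the drop in mutual information, and Omanwar, Alajaji and Linder (2025) obtained square-root bounds from other divergences. We ask for the best bound that the drop of *any* information measure can give. We add to the mutual information $I$ an optimal transport generalization of the area under the ROC curve. If the resulting measure drops by $t$, the excess minimum risk is at most $\min\{t^{1/2},k^{1/3}t^{2/3}\}$, for every distribution and every loss with values in $[0,1]$. Among all measures lying between $0$ and $1+I$, this is optimal up to a universal constant, for all $k$ and all $t\le1$. We also prove an inequality with the best constant for binary targets, and show that the exponent $2/3$ persists, up to a logarithm, for bounded real targets under Lipschitz losses.

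## 1 Introduction

When a target $Y$ must be estimated from a degraded version $Z$ of an observation $X$, the least achievable expected loss increases. This increase is the excess minimum risk. This work determines how tightly it can be bounded through a difference $J(Y;X)-J(Y;Z)$ when the information measure $J$ may be chosen freely.

For losses in $[0,1]$, Györfi *et al.* [1] proved the bound $\sqrt{(I(Y;X)-I(Y;Z))/2}$; see [2] for related results in Bayesian learning. Omanwar *et al.* [3] replaced the quantity under the root by conditional Rényi, $\alpha$-Jensen–Shannon and Sibson measures, and gave examples in which this helps. A special feature of the bound in [1] is that it assigns a single number to each observation, without reference to the loss or to the channel from $X$ to $Z$. The drops therefore add up along a cascade of channels. Earlier results suggest that the square root is unavoidable. Frongillo and Waggoner [4] established such a barrier for smooth surrogate losses, and Bao and Takatsu [5] for a broad class of proper losses. Better exponents are known under margin conditions on the distribution [6].

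We show that the square root can be beaten without any condition on the distribution. We define a bounded information measure $W$ and prove that, for $k$-ary targets,

$$(\text{excess minimum risk})^3\le \tfrac94(k-1)\,\big(I(Y;X)-I(Y;Z)\big)\,\big(W(Y;X)-W(Y;Z)\big).$$

Neither $I$ nor $W$ alone does better than the exponent $1/2$, but their sum attains $2/3$. We then prove that no information measure attains a larger exponent, and that the dependence on $k$ has the right order. The measure $W$ is a maximal correlation functional [7] of the posterior. The monotonicity of such functionals in the convex order is known; see [8] and the references there. Our upper bound uses a discrete form of the Alexandrov–Bakelman–Pucci contact set argument [9, Ch. 3]. Our lower bound uses the Poisson process method of sampling from a Gibbs distribution [10, 11].

The problem is related to the maximal variation of a martingale of posteriors. Mertens and Zamir [12] and Neyman [13] showed that the posterior can travel an expected $\ell_1$ distance of order $\sqrt n$ in $n$ steps. Our results show that, for fixed $k$, the largest total excess minimum risk over $n$ steps has order only $n^{1/3}$, even when each step is judged by its own worst loss function.

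Section 2 contains the setup and definitions. Section 3 proves the upper bounds and Section 4 proves their optimality. Section 5 gives a numerical example, and Section 6 lists the questions left open.

## 2 Preliminaries

### 2.1 Problem Setup

Let $Y\to X\to Z$ be a Markov chain, where $X$ and $Z$ are finite-dimensional random vectors. Except in Section 3.3, $Y$ takes values in a set of $k\ge2$ elements. For a loss $l(y,a)\ge0$, where $a$ ranges over a set of possible estimates, put

$$L_l^*(Y|X)=\inf_f\mathbb E[l(Y,f(X))],\qquad \mathcal E_l=L_l^*(Y|Z)-L_l^*(Y|X).$$

For any functional $J$ of a joint distribution we write $\Delta J=J(Y;X)-J(Y;Z)$. Logarithms are natural.

In all our settings the family $\{l(\cdot,a)\}$ is separable in the uniform norm. By dominated convergence it is therefore enough to prove upper bounds for finite sets of estimates. For such a set, $\mathcal E_l=\mathbb E[e(Z)]$, where

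$$e(Z)=\min_a\mathbb E[l(Y,a)|Z]-\mathbb E\Big[\min_a\mathbb E[l(Y,a)|X]\,\Big|\,Z\Big]\ge0 .$$

By [1, Corollary 1] and [3, Corollaries 1 and 2],

$$\mathcal E_l\le\|l\|_\infty\sqrt{\mathcal D/2},\tag{1}$$

where $\alpha\in(0,1)$ and $\mathcal D$ is any one of

$$\Delta I,\qquad \frac{\mathbb E\,D_\alpha(P_{X|Y,Z}\|P_{X|Z})}{\alpha},\qquad \frac{\mathbb E\,JS_\alpha(P_{Y,X|Z}\|P_{Y|Z}P_{X|Z})}{\alpha(1-\alpha)}.\tag{2}$$

Here $D_\alpha$ and $JS_\alpha$ are the Rényi and $\alpha$-Jensen–Shannon divergences, and the expectations are over the conditioning variables. Since $\Delta I=I(Y;X|Z)$, each quantity in (2) is an average over $Z$. Apply (1) to $P_{Y,X|Z=z}$ with a constant degraded observation, square, and average over $z$. This gives

$$\mathbb E[e(Z)^2]\le\|l\|_\infty^2\,\mathcal D/2.\tag{3}$$

### 2.2 Definitions

**Definition 1.** An *information measure* is a real-valued functional $J(Y;X)$ of $P_{Y,X}$ such that $\Delta J\ge0$ for every chain $Y\to X\to Z$. It is *normalized* if $0\le J\le1+I$.

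**Definition 2.** A nondecreasing function $\omega$ is a *modulus* of $J$ if $\mathcal E_l\le\|l\|_\infty\,\omega(\Delta J)$ for every chain and every bounded loss.

Thus $\sqrt{t/2}$ is a modulus of $I$. Some normalization is needed to compare moduli across alphabet sizes, because $J$ can be rescaled.

**Definition 3** [7]. Let $K=-K$ be a convex body in a Euclidean space $\mathcal H$, and let $G$ be uniform on $K$. The *maximal correlation* of a compactly supported law $\rho$ on $\mathcal H$ is

$$w_K(\rho)=\max\mathbb E\langle G,U\rangle,$$

where the maximum is over all couplings of $G$ with $U\sim\rho$.

If $U\sim\rho$ and $U'\sim\rho'$ are jointly distributed, then gluing couplings gives

$$|w_K(\rho)-w_K(\rho')|\le\max_{v\in K}\|v\|\cdot\mathbb E\|U-U'\|.\tag{4}$$

For a bounded statistic $T(Y)\in\mathcal H$, define

$$W_{K,T}(Y;X)=w_K\big(\text{law of }\mathbb E[T(Y)|X]\big)=\max_{Y\to X\to G}\mathbb E\langle G,T(Y)\rangle,$$

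where $G$ is constrained to be uniform on $K$. This is an information measure, since any $G$ generated from $Z$ can be generated from $X$. Taking $G$ independent of $X$ shows that it is nonnegative.

**Definition 4.** The *transport information* $W$ of a $k$-ary target is $W_{K,T}$ for

$$\mathcal H=\Big\{v\in\mathbb R^k:\sum_yv_y=0\Big\},\qquad K=\Big\{v\in\mathcal H:\max_yv_y-\min_yv_y\le1\Big\},$$

with $T(y)$ the projection on $\mathcal H$ of the $y$th unit vector. Equivalently, $W(Y;X)=\max_{Y\to X\to G}\mathbb E[G_Y]$.

In words, $W$ is the value of $X$ to a decision maker who may choose any payoff vector in $K$ but must use them all equally often. We have

$$0\le W\le\min\big\{1/2,\ \sqrt{I/2}\big\}.\tag{5}$$

Indeed, symmetry gives $\mathbb E\max_yG_y=\frac12\mathbb E[\max_yG_y-\min_yG_y]\le\frac12$. Also $\mathbb E[G_Y]=\mathbb E\langle G,P_{Y|X}-P_Y\rangle\le\frac12\mathbb E\|P_{Y|X}-P_Y\|_1$, and Pinsker's inequality applies.

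**Remark 1.** Let $Y\in\{0,1\}$ have distribution $(p_0,p_1)$, and put $U=\mathbb P(Y=1|X)$. Then $W=\max\mathbb E[\xi U]$ with $\xi$ uniform on $[-1,1]$. The increasing coupling is optimal, and it gives

$$W(Y;X)=\tfrac12\mathbb E|U-U'|=p_0p_1\big(2\,\mathrm{AUC}(Y;X)-1\big).\tag{6}$$

Here $U'$ is an independent copy of $U$, and AUC is the area under the ROC curve of the likelihood ratio test.

## 3 Bounding the Excess Minimum Risk

### 3.1 Transport Information Based Upper Bound

We begin with Kantorovich duality for a finitely supported law. Volume is denoted by $|\cdot|$.

**Lemma 1** [14, Theorem 5.10]. *Let $S\subset\mathcal H$ be finite. For $c:S\to\mathbb R$, put $c^*(v)=\max_{x\in S}(\langle v,x\rangle-c(x))$. Every law $\rho$ on $S$ satisfies*

$$w_K(\rho)=\min_c\Big\{\sum_x\rho(x)c(x)+\mathbb E[c^*(G)]\Big\}.$$

*For a minimizer $c$, the cell $C_x=\{v\in K:\langle v,x\rangle-c(x)=c^*(v)\}$ has volume $\rho(x)|K|$.*

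The last statement holds because $G\in C_U$ almost surely under an optimal coupling, and distinct cells meet in null sets.

**Lemma 2.** *Let $\phi(x)=\max_i(\langle a_i,x\rangle+b_i)$ be a maximum of finitely many affine functions on $\mathcal H$. Suppose that, for some $\kappa>0$ and every $\epsilon>0$, the set*

$$K_\epsilon=\{v\in\mathcal H:\ v+\epsilon a_i\in K\text{ for all }i\}$$

*has volume at least $(1-\kappa\epsilon)|K|$. Let $U\sim\nu$ be a bounded random vector in $\mathcal H$, let $V=\mathbb E[U|Z]\sim\mu$, and put $e=\mathbb E[\phi(U)|Z]-\phi(V)$. Then*

$$(\mathbb E[e])^3\le\tfrac92\,\kappa\,\mathbb E[e^2]\,\big(w_K(\nu)-w_K(\mu)\big).$$

**Proof.** Assume first that $U$ and $Z$ take finitely many values. Let $S$ be the union of the supports of $\mu$ and $\nu$. Fix $s\in(0,1)$, let $c$ be a minimizer in Lemma 1 for $\rho_s=(1-s)\mu+s\nu$, and put

$$\gamma_s=\mathbb E[c(U)|Z]-c(V).$$

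Every cell is nonempty, and $c(U)\ge c(V)+\langle v,U-V\rangle$ for $v\in C_V$. Conditioning on $Z$ gives $\gamma_s\ge0$.

We next show that $\gamma_s$ is rarely much smaller than $e$. Fix $\epsilon>0$. For $x\in S$, let $B_x$ be the set of $v\in K_\epsilon$ such that

$$\langle v,x\rangle-c(x)+\epsilon\phi(x)\ge\langle v,x'\rangle-c(x')+\epsilon\phi(x')\quad\text{for all }x'\in S.\tag{7}$$

These sets cover $K_\epsilon$. Call $x$ a *contact point* if $B_x\neq\emptyset$. When $V$ is a contact point, setting $x=V$ and $x'=U$ in (7) and conditioning on $Z$ gives $\gamma_s\ge\epsilon e$.

Let $a(x)$ be the slope of an affine function attaining $\phi(x)$, so that $\phi(x')-\phi(x)\ge\langle a(x),x'-x\rangle$. Then (7) implies

$$\langle v+\epsilon a(x),x\rangle-c(x)\ge\langle v+\epsilon a(x),x'\rangle-c(x')\quad\text{for all }x'\in S.$$

Hence $B_x+\epsilon a(x)\subset C_x$, and so $|B_x|\le\rho_s(x)|K|$. Summing over contact points shows that their total $\rho_s$-mass is at least $1-\kappa\epsilon$. Since $(1-s)\mu\le\rho_s$, we obtain

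$$\mathbb P(\gamma_s<\epsilon e)\le\kappa_s\epsilon,\qquad\text{where }\kappa_s=\frac{\kappa}{1-s}.\tag{8}$$

By Lemma 1 and (4), the function $f(s)=w_K(\rho_s)$ is concave and continuous on $[0,1]$. Using the same $c$ for $\rho_{s'}$ gives $f(s')\le f(s)+(s'-s)\mathbb E[\gamma_s]$. Thus $f'(s)=\mathbb E[\gamma_s]$ for almost every $s$, and

$$w_K(\nu)-w_K(\mu)=\int_0^1\mathbb E[\gamma_s]\,ds\ge0.\tag{9}$$

Write $\delta=\mathbb E[e]$ and $q=\mathbb E[e^2]$. We may now assume $\delta>0$. Let $\tau=\gamma_s/e$, with $\tau=\infty$ when $e=0$. By (8), for $\lambda>0$,

$$\mathbb E[(\lambda-\tau)_+^2]=\int_0^\lambda2(\lambda-\epsilon)\,\mathbb P(\tau<\epsilon)\,d\epsilon\le\frac{\kappa_s\lambda^3}{3}.$$

Since $\gamma_s\ge\lambda e-(\lambda-\tau)_+e$, the Cauchy–Schwarz inequality yields

$$\mathbb E[\gamma_s]\ge\lambda\delta-\sqrt{\kappa_sq\lambda^3/3}.$$

The choice $\lambda=4\delta^2/(3\kappa_sq)$ gives $\mathbb E[\gamma_s]\ge4(1-s)\delta^3/(9\kappa q)$. Substituting this in (9) proves the finite case.

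In general, take finite $\sigma$-fields $\mathcal G_j\subset\mathcal F_j$ increasing to $\sigma(Z)$ and $\sigma(Z,U)$, respectively. Apply the finite case to

$$U_j=\mathbb E[U|\mathcal F_j],\qquad V_j=\mathbb E[U|\mathcal G_j],\qquad e_j=\mathbb E[\phi(U_j)|\mathcal G_j]-\phi(V_j).$$

These converge in $L^2$ to $U$, $V$ and $e$, by martingale convergence and because $\phi$ is Lipschitz. By (4), the inequality passes to the limit. ∎

Lemma 2 leads to our main upper bound.

**Theorem 1.** *Let $Y$ take $k$ values, let $l$ be bounded, and let $\mathcal D$ be $\Delta I$ or either of the other quantities in (2). Then*

$$\mathcal E_l\le\|l\|_\infty\Big(\tfrac94(k-1)\,\mathcal D\,\Delta W\Big)^{1/3}.\tag{10}$$

**Proof.** Assume $\|l\|_\infty=1$, and let $\bar l_a$ be the average of the entries of $l(\cdot,a)$. The vector $u_a=\bar l_a\mathbf 1-l(\cdot,a)$ lies in $K$, and $-l(y,a)=\langle u_a,T(y)\rangle-\bar l_a$. In Lemma 2 take

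$$\phi(x)=\max_a\big(\langle u_a,x\rangle-\bar l_a\big),\qquad U=\mathbb E[T(Y)|X].$$

The Markov property gives $V=\mathbb E[T(Y)|Z]$. Hence $e=e(Z)$ and $w_K(\nu)-w_K(\mu)=\Delta W$.

For $\epsilon\le1$, convexity gives $K_\epsilon\supset(1-\epsilon)K$, so $|K_\epsilon|/|K|\ge(1-\epsilon)^{k-1}\ge1-(k-1)\epsilon$. For $\epsilon>1$ the last quantity is negative. Thus $\kappa=k-1$ is admissible, and (3) completes the proof. ∎

**Corollary 1.** *The information measure $J=I+2W$ is normalized and has the modulus*

$$\omega_k(t)=\min\{t^{1/2},\ k^{1/3}t^{2/3}\}.$$

**Proof.** Normalization follows from (5). The first term comes from (1), since $\Delta I\le\Delta J$. The second comes from (10), since $\Delta I\,\Delta W\le(\Delta J)^2/8$. ∎

**Corollary 2.** *Let $Y\to X_0\to\cdots\to X_n$ be a Markov chain with $I(Y;X_0)\le I_0$. Let $l_1,\dots,l_n$ be losses with values in $[0,1]$, and put $\mathcal E_j=L^*_{l_j}(Y|X_j)-L^*_{l_j}(Y|X_{j-1})$. Then*

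$$\sum_{j=1}^n\mathcal E_j\le1.2\sqrt{I_0}\,\min\{n^{1/2},(kn)^{1/3}\}\qquad\text{and}\qquad\sum_{j=1}^n\mathcal E_j\le\big(\tfrac98kn\log k\big)^{1/3}.\tag{11}$$

**Proof.** The drops of $I$ and $W$ telescope. By (1) and the Cauchy–Schwarz inequality, the sum is at most $\sqrt{nI_0/2}$. By (10) and Hölder's inequality, it is at most $\big(\frac94kn\,I(Y;X_0)\,W(Y;X_0)\big)^{1/3}$. Now use (5) and $I\le\log k$. ∎

**Remark 2.** The classical measures cannot pass the exponent $1/2$, for a reason similar to that in [4, 5]. For a uniform binary target, the Shannon, Lautum, $\alpha$-Jensen–Shannon, Rényi and Sibson informations all have the form $\Psi(\mathbb E F_1(U),\dots,\mathbb E F_r(U))$. Here $U$ is the posterior probability of $Y=1$, each $F_i$ is convex or concave, and $\Psi$ is locally Lipschitz.

Choose $a\in(1/2,1)$ at which all the $F_i$ have second-order expansions. Let the posterior given $Z$ be $a$ or $1-a$ with equal probabilities, and let $X$ split the value $a$ evenly into $a\pm h$. Then $\Delta J=O(h^2)$, while the classification loss with error costs $l(0,1)=a$ and $l(1,0)=1-a$ has $\mathcal E_l=h/4$.

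The measure $W$ alone does no better. If $X=Y$ and $Z$ erases $X$ with probability $\epsilon$, then the 0–1 loss has $\mathcal E_l=\epsilon/2=\sqrt{\Delta W}$.

### 3.2 A Sharp Upper Bound for Binary Targets

For $k=2$ and $\mathcal D=\Delta I$, we can find the best constant. The proof starts from the standard integral representation of Bayes risks; see [15, 16].

**Theorem 2.** *Let $Y\in\{0,1\}$ have distribution $(p_0,p_1)$, and let $l$ be bounded. Then*

$$\mathcal E_l\le\|l\|_\infty(\Delta I\,\Delta W)^{1/3}=\|l\|_\infty\big(2p_0p_1\,\Delta I\,\Delta\mathrm{AUC}\big)^{1/3}.\tag{12}$$

*The constant cannot be reduced.*

**Proof.** Assume $\|l\|_\infty=1$. Let $\nu$ and $\mu$ be the laws of $U=\mathbb P(Y=1|X)$ and $V=\mathbb P(Y=1|Z)$, and put

$$u(x)=\tfrac12\big(\mathbb E|U-x|-\mathbb E|V-x|\big),\qquad\bar u=\max_x u(x).$$

The function $u$ is nonnegative and Lipschitz, it vanishes outside $(0,1)$, and $u''=\nu-\mu$ as distributions. For continuous convex $\psi$ on $[0,1]$,

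$$\mathbb E[\psi(U)]-\mathbb E[\psi(V)]=\int_{(0,1)}u(x)\,\psi''(dx).$$

The negative Bayes risk is a convex function of the posterior with slopes in $[-1,1]$. The negative binary entropy has second derivative at least $4$. Hence

$$\mathcal E_l\le2\bar u,\qquad\Delta I\ge4\int u\,dx.$$

We may assume $\bar u>0$. By (6) and integration by parts,

$$\Delta W=\int u\,d(\mu+\nu)\ge\frac1{\bar u}\int u^2\,d(\mu-\nu)=\frac2{\bar u}\int u\,(u')^2\,dx.$$

The function $u^2/2$ rises from $0$ to $\bar u^2/2$ and returns to $0$, so $\int u|u'|\,dx\ge\bar u^2$. By the Cauchy–Schwarz inequality,

$$\bar u^4\le\int u\,dx\int u\,(u')^2\,dx\le\frac{\Delta I}4\cdot\frac{\bar u\,\Delta W}2.$$

Thus $(2\bar u)^3\le\Delta I\,\Delta W$, which proves (12).

For sharpness, let $Y$ be uniform and $Z$ constant, and let $X$ be the output of a binary symmetric channel with crossover probability $1/2-h$. Under the 0–1 loss, $\mathcal E_l=h$, $\Delta W=h/2$ and $\Delta I=2h^2+O(h^4)$. ∎

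**Remark 3.** If $\xi$ is optimally coupled with $U$ as in Remark 1, then $\Delta W\le\mathbb E[\xi(U-V)]\le\sqrt{\Delta I/6}$, by the Cauchy–Schwarz and Pinsker inequalities. So (12) never exceeds the mutual information bound by more than the factor $(4/3)^{1/6}<1.05$. Section 5 shows that it can be smaller by an arbitrarily large factor.

### 3.3 An Upper Bound for Real-Valued Targets

The factor $k^{1/3}$ prevents a direct passage to continuous targets. For Lipschitz losses, a multiscale choice of $T$ replaces it by a logarithm.

**Theorem 3.** *For targets $Y\in[0,1]$ there is an information measure $J$, with $0\le J\le1$, such that*

$$\mathcal E_l\le4\,(\Delta J)^{2/3}\Big(1+\log\frac{1}{\Delta J}\Big)$$

*for every chain and every loss that is 1-Lipschitz in $y$. The right side is read as $0$ when $\Delta J=0$.*

**Proof.** Let $F_X(y)=\mathbb P(Y\le y|X)$ and

$$\Gamma(Y;X)=\int_0^1\operatorname{Var}(F_X(y))\,dy\le\tfrac14.$$

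For a 1-Lipschitz loss, $|\mathbb E[l(Y,a)|X]-\mathbb E[l(Y,a)|Z]|\le\int|F_X-F_Z|\,dy$ for every $a$. Since $F_Z=\mathbb E[F_X|Z]$, it follows that

$$\mathbb E[e(Z)^2]\le\mathbb E\int_0^1(F_X-F_Z)^2\,dy=\Delta\Gamma.\tag{13}$$

Let $T_{j,i}$ be the symmetric tent function of height one on $[i2^{-j},(i+1)2^{-j}]$. Let $T^{(m)}(y)\in\mathbb R^{2^m}$ have the coordinates $y$ and $T_{j,i}(y)$, for $0\le j<m$ and $0\le i<2^j$. Put $W_m=W_{K,T^{(m)}}$ with $K=[-1,1]^{2^m}$. At most one tent of each level is nonzero at any point, so $W_m\le m+1$. Define

$$J=\Gamma+\sum_{m\in\{1,2,4,8,\dots\}}\frac{W_m}{4m(m+1)}\le\tfrac34.$$

Fix $m$ in this sum, and let $l_m(\cdot,a)$ interpolate $l(\cdot,a)$ linearly on the grid of mesh $2^{-m}$. It is 1-Lipschitz and within $2^{-m-1}$ of $l$, so $\mathcal E_l\le\mathcal E_{l_m}+2^{-m}$.

Moreover, $l_m(y,a)$ is an affine function of $T^{(m)}(y)$. The coefficient of $y$ is $l(1,a)-l(0,a)$, which is at most $1$ in absolute value. The coefficient of $T_{j,i}$ is the value of $l(\cdot,a)$ at the midpoint of the tent minus its average at the two endpoints, which is at most $2^{-j-1}$ in absolute value. These bounds $\beta_r$ sum to $1+m/2$. For $\epsilon\le1$, the set $K_\epsilon$ contains a box of relative volume $\prod_r(1-\epsilon\beta_r)\ge1-\epsilon(1+m/2)$. Hence Lemma 2 applies to $l_m$ with $\kappa=1+m/2$.

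Put $t=\Delta J$. Then $\Delta\Gamma\,\Delta W_m\le m(m+1)t^2$, so (13) gives

$$\mathcal E_{l_m}^3\le\tfrac94m(m+1)(m+2)\,t^2,\qquad\text{and hence}\qquad\mathcal E_l\le\tfrac32(m+1)t^{2/3}+2^{-m}.$$

If $t=0$, let $m\to\infty$. Otherwise take the least admissible $m$ with $2^{-m}\le t^{2/3}$. It satisfies $m\le1+2\log(1/t)$, and the claim follows. ∎

## 4 Optimality of the Bounds

We construct a long cascade in which every stage has a large excess minimum risk for some loss. Any information measure must drop very little at one of the stages. The next lemma supplies a single stage.

**Lemma 3.** *Let $d\le N$ be positive integers, $h=1/N$ and $\Lambda=(h\mathbb Z)^d\cap[-1,1]^d$. Let $M\in\Lambda$ be random with $\mathbb E\|M\|_2^2\le d/2$. There exist a random vector $M'\in\Lambda$ with $\mathbb E[M'|M]=M$, and a function*

$$F(m)=\max_{s\in\mathcal S}\big(\langle s,m\rangle+b_s\big),\qquad\mathcal S\subset\{-1,1\}^d,\quad b_s\in[-2d,0],$$

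*such that*

$$\mathbb E\|M'-M\|_2^2=\frac{d^2h^3}{200},\qquad\mathbb E[F(M')-F(M)]\ge\frac{d^2h^2}{400}.$$

**Proof.** We choose $F$ at random, independently of $M$. For $s\in\{-1,1\}^d$, let $\Theta_{s,1}<\Theta_{s,2}<\cdots$ be the arrival times of independent unit-rate Poisson processes. Put

$$F(m)=\max_s\big(\langle s,m\rangle-\log\Theta_{s,1}\big)=\max_{s,j}\big(\langle s,m\rangle-\log\Theta_{s,j}\big).$$

Fix $m\in\Lambda$. The rescaled times $\Theta_{s,j}e^{-\langle s,m\rangle}$ form independent Poisson processes with rates $e^{\langle s,m\rangle}$. Let $\theta_1<\theta_2$ be the first two arrivals of their superposition, and let $s,s'$ be their labels. Then $F(m)=-\log\theta_1$.

The two labels are independent of each other and of the arrival times, and each has the law $\prod_ie^{s_im_i}/(2\cosh m_i)$. In particular,

$$\mathbb P(s_i\ne s_i')=\frac1{2\cosh^2m_i}\ge\frac15.$$

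The ratio $\theta_1/\theta_2$ is uniform on $(0,1)$, so $\zeta=\log(\theta_2/\theta_1)$ is standard exponential.

Put $v_i=(s_i-s_i')/2$ if $|m_i|<1$, and $v_i=0$ otherwise. Let $r=\|v\|_2^2$. Then $m\pm hv\in\Lambda$ and $\langle s,v\rangle=-\langle s',v\rangle=r$. The affine functions belonging to the two arrivals give

$$F(m+hv)\ge F(m)+hr,\qquad F(m-hv)\ge F(m)-\zeta+hr.$$

Define $v(m)=v$ if $\zeta\le hr$, and $v(m)=0$ otherwise. In both cases,

$$\tfrac12\big[F(m+hv(m))+F(m-hv(m))\big]-F(m)\ge\tfrac h2\|v(m)\|_2^2.\tag{14}$$

We have $hr\le1$ and $\mathbb E[r]\ge(d-\|m\|_2^2)/5$. Therefore

$$\mathbb E\|v(m)\|_2^2=\mathbb E[r(1-e^{-hr})]\ge\frac h2\,\mathbb E[r^2]\ge\frac h{50}\big(d-\|m\|_2^2\big)^2.$$

Average over $M$ and apply Jensen's inequality. It follows that, for some realization of the Poisson processes,

$$A:=\mathbb E_M\|v(M)\|_2^2\ge hd^2/200.$$

Fix this realization. With probability $hd^2/(200A)$, let $M'=M\pm hv(M)$ with a fair sign, and otherwise let $M'=M$. The formula for $\mathbb E\|M'-M\|_2^2$ is immediate, and (14) gives the bound on the increase of $F$.

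Finally, subtract a constant from $F$ so that its largest intercept is $0$. Then $F\ge-d$ on the cube, so the terms with intercept below $-2d$ can be deleted. ∎

**Theorem 4.** *For all $k\ge2$, $n\ge1$ and $I_0\in(0,1]$, there exist a Markov chain $Y\to X_0\to\cdots\to X_n$ and losses $l_1,\dots,l_n$ with values in $[0,1]$ such that $Y$ takes at most $k$ values, $I(Y;X_0)\le I_0$, and*

$$L^*_{l_j}(Y|X_j)-L^*_{l_j}(Y|X_{j-1})\ge10^{-4}\sqrt{I_0}\;\omega_k(1/n)\qquad\text{for every }j.$$

**Proof.** Put

$$d=\min\{\lfloor k/2\rfloor,\lfloor\sqrt n\rfloor\},\qquad N=\lceil(nd)^{1/3}\rceil,\qquad h=1/N,\qquad\eta=\sqrt{I_0}.$$

Then $N\ge d$ and $ndh^3\le1$. Start from $M_0=0$ and apply Lemma 3 repeatedly. This produces a Markov martingale $M_0,\dots,M_n$ and functions $F_1,\dots,F_n$. The hypothesis of the lemma holds at every step, because

$$\mathbb E\|M_t\|_2^2=td^2h^3/200\le d/200.$$

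Given $M_0,\dots,M_n$, draw $Y=(i,\sigma)\in\{1,\dots,d\}\times\{-1,1\}$ from $p_{M_n}$, where

$$p_m(i,\sigma)=\frac{1+\eta\sigma m_i}{2d}.$$

With $X_j=M_{n-j}$, the sequence $Y\to X_0\to\cdots\to X_n$ is Markov. Since $p_m$ is affine in $m$, the posterior given $M_t$ is $p_{M_t}$, and $Y$ is uniform. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives

$$I(Y;X_0)\le\eta^2\,\mathbb E\|M_n\|_2^2/d\le I_0.$$

For the stage from $M_t$ to $M_{t-1}$, let the estimates be the slopes $s$ of $F_t$, and put

$$l\big((i,\sigma),s\big)=\tfrac14\big(1-\sigma s_i-\eta b_s/d\big)\in[0,1].$$

The minimum risk under $p_m$ is $\frac14(1-\eta F_t(m)/d)$. By Lemma 3 and $N\le2(nd)^{1/3}$, the excess minimum risk of this stage is at least

$$\frac{\eta\,dh^2}{1600}\ge\frac{\eta\,d^{1/3}n^{-2/3}}{6400}.$$

To finish, note that $d\ge\frac13\min\{k,\sqrt n\}$, that $\omega_k(1/n)=\min\{k,\sqrt n\}^{1/3}n^{-2/3}$, and that $6400\cdot3^{1/3}<10^4$. ∎

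Together with Corollary 1, the next result answers the question posed in the introduction.

**Corollary 3.** *If $\omega$ is a modulus of any normalized information measure for $k$-ary targets, then*

$$\omega(t)\ge4\cdot10^{-5}\min\{t^{1/2},\ k^{1/3}t^{2/3}\}\qquad\text{for all }t\in(0,1].$$

**Proof.** Apply Theorem 4 with $I_0=1$ and $n=\lceil2/t\rceil\le3/t$. The measure drops by at most $2$ along the cascade, so it drops by at most $t$ at some stage. Therefore $\omega(t)\ge10^{-4}\omega_k(t/3)\ge10^{-4}\,3^{-2/3}\omega_k(t)$. ∎

**Remark 4.** The exponent $2/3$ is optimal without any normalization. For $k=2$, all the cascades above have the same uniform target. Any information measure drops along them by at most $R=J(Y;Y)-J(Y;0)<\infty$, so its moduli satisfy $\omega(R/n)\ge10^{-4}n^{-2/3}$. The same argument shows that the exponent in Theorem 3 is optimal, since a loss on $\{0,1\}$ with values in $[0,1]$ extends affinely to a 1-Lipschitz loss.

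**Remark 5.** Theorem 4 shows that the first bound in (11) is tight up to a universal constant for all $k$, $n$ and $I_0\le1$. Taking $n=k^2$ shows that the factor $k-1$ in (10) cannot be replaced by $o(k)$. Letting $k\to\infty$ in Corollary 3 shows that the square root in [1] is optimal among normalized measures if the bound must not depend on the alphabet.

## 5 Numerical Results

**Example 1.** Consider the binary case of [3, Example 1]. The target has distribution $(0.3,0.7)$ and passes through two binary symmetric channels with crossover probabilities $0.15$ and $\epsilon_2\le0.05$. The loss is the 0–1 loss. With $\epsilon=0.15+0.7\epsilon_2$ and $h_b$ the binary entropy,

$$\mathcal E_l=\Delta\mathrm{AUC}=0.7\epsilon_2,\qquad\Delta I=h_b(0.36)-h_b(0.15)-h_b(0.3+0.4\epsilon)+h_b(\epsilon).$$

| $\epsilon_2$ | Excess minimum risk | Mutual information bound (1) | Bound (12) |
|---|---|---|---|
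| 0.05 | 0.035 | 0.156 | 0.089 |
| 0.005 | 0.0035 | 0.0511 | 0.0197 |
| 0.0005 | 0.00035 | 0.0162 | 0.0043 |

The first row uses the parameters of [3]. For that row, the Jensen–Shannon bound with $\alpha=1/2$ is about $0.151$. As $\epsilon_2\to0$, the last two columns have orders $\epsilon_2^{1/2}$ and $\epsilon_2^{2/3}$, respectively.

## 6 Conclusion

We determined, up to a universal constant, the best bound on the excess minimum risk that the drop $t$ of a normalized information measure can provide for a $k$-ary target. The square root is optimal for $t\ge k^{-2}$. Below this threshold the optimal bound is $k^{1/3}t^{2/3}$. The single measure $I+2W$ attains both regimes.

Several questions remain open. We do not know the best constant in (10) for $k\ge3$, or whether the logarithm in Theorem 3 is necessary. For cascades with $n\ge k^2$ and no restriction on $I(Y;X_0)$, our upper and lower bounds on the total excess minimum risk differ by a factor of order $(\log k)^{1/3}$. It would also be of interest to treat sub-Gaussian losses, and Lipschitz losses for targets of dimension two or more.
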